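# The Price of Not Knowing the Tolerance in Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Summary statistic privacy scores a data release by the probability that an attacker guesses a secret statistic to within a tolerance $\epsilon$. In the basic case studies of Lin, Wang, Sekar and Fanti, a single quantizer has near-optimal distortion at all tolerances at once. We determine how far this extends. We require one mechanism whose guessing probability, at every tolerance, is at most $K$ times that of the best mechanism designed for that tolerance. Benchmark probabilities below a floor $T$ are counted as $T$. We then ask by what factor its distortion must exceed the benchmark's budget. The worst case is taken over known priors, secrets, budgets, and $q$-parameter families on which the Wasserstein-1 distance is a norm. For $0<T\le 1/2$ and $K\ge A\log^9(1/T)$, with $A$ an absolute constant, the factor is
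$$\Theta\Big(1+\log_+\frac{\min\{q,\log(1/T)\}}{\log K}\Big).$$
With no floor and $1<K\le 2^q$, it is $\Theta(q/\log K)$. Both lower bounds hold for the mean of a histogram. The upper bound $O(1+\log\log(1/T))$ in the first regime holds for every family, prior and real secret.

## I. Introduction

Organizations that share data often need to conceal an aggregate, such as their mean traffic or a high quantile of demand. Lin, Wang, Sekar and Fanti [1] formalized this as *summary statistic privacy*. Privacy is the best probability of guessing the secret to within $\epsilon$, and distortion is the worst-case Wasserstein-1 distance between the true and released distributions. They prove a lower bound on distortion and show that quantization comes within a small constant of it in several case studies with uniform priors.

The data holder rarely knows $\epsilon$. A competitor may be content to learn a company's volume to within 20%, while a trader needs it to within 1%. Both see the same release.

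For the closed-form quantizers of [1] this causes no difficulty, because they do not use $\epsilon$. For example, take the mean of a location family with a uniform prior on the location. One quantizer is then within a factor 2 of the optimal distortion at every tolerance where it gives nontrivial privacy [1, Proposition 1]. Mechanisms for wider classes of families and priors are left in [1] as future work.

We ask whether such mechanisms can keep this simultaneous guarantee. In general they cannot, even if the holder knows the prior and may randomize. We find the necessary loss up to constant factors in two regimes.

### A. Contributions

- **Lower bounds (§IV).** We give a histogram family with $q$ independent parameters, with the mean as the secret, in which serving all tolerances costs a factor $\Omega(\log q)$ in distortion. This persists if we only ask for a fixed positive power of the optimal guessing probability. If we ask for a constant multiple of it, other priors force a factor $\Omega(q)$.
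- **Mechanism design and upper bounds (§V).** We introduce a *splicing mechanism*, which combines mechanisms designed for different tolerances. For every family, prior and real secret, it multiplies distortion by $4k+2$ and loses a factor $O(k^3\log^8(1/T))\,T^{-2^{-k}}$ in guessing probability above the floor $T\le 1/2$. The exponent of $1/T$ thus halves with each constant increase in distortion.
- **Optimal tradeoffs (§VI).** For families on which the distance is a norm, the bounds match and give the two formulas in the abstract. The second formula shows that the condition $K\ge A\log^9(1/T)$ in the first cannot be replaced by $K\ge A$.

## II. Related Work

We discuss work on distributional secrets and work on universal optimality. To our knowledge, neither bounds the cost of serving all tolerances with one release.

### A. Hiding Distributional Secrets

**Summary statistic privacy** [1] is the closest work, and we use its model. The extension in [2] treats several secrets, each with a fixed tolerance.

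**Statistic maximal leakage** [3] removes the dependence on the prior by taking a worst case over priors. We keep the prior known and remove the dependence on the tolerance. Theorem 2 connects the two issues: finitely many candidate priors can be encoded in the tolerances of one known prior.

### B. Universal Optimality

**Leakage-minimal channels.** Khouzani and Malacaria [5] give a channel that is optimal for all entropies under a size constraint, and study the limits of this phenomenon in [6]. Liao et al. [4] show that under hard distortion one mechanism minimizes maximal $\alpha$-leakage for all $\alpha>1$. These results vary the measure of uncertainty, whereas we vary the resolution of the secret.

**Differential privacy.** Universally optimal mechanisms exist for a single count [7] but not in general [8]. There the universality is over users' losses.

**Borrowed techniques.** The averaging step in Appendix A adapts the Brunn–Minkowski argument of Vander Woude et al. [9] from partitions to randomized mechanisms. The noise in Proposition 1 has the form of the mechanism in [4], with Lebesgue measure as the reference. Lemma 1 is an offline relative of the be-the-leader argument [10]. Logarithmic losses caused by prefix constraints are familiar from simultaneous optimization [11].

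## III. Problem Formulation

**Notation.** We write $\log$ for the base-2 logarithm, $\log_+=\max\{\log,0\}$, and $[L]=\{1,\dots,L\}$. For a countable-valued $S$, the best probability of guessing $S$ from $Y$ is $V(S\mid Y)=\mathbb E\max_v\mathbb P(S=v\mid Y)$.

**Original data and secret.** A parameter $\theta\in\mathcal P$ specifies a distribution on $\mathbb R$ with finite mean. It is drawn from a prior known to all parties. The Wasserstein-1 distance $d$ makes $\mathcal P$ a separable metric space. The secret is $g(\theta)$, for a measurable $g:\mathcal P\to\mathbb R$.

**Normed families.** A *$q$-parameter normed family* is one in which $\mathcal P\subseteq\mathbb R^q$ is convex with nonempty interior and $d(\theta,\theta')=\|\theta-\theta'\|$ for some norm. The distance has this form whenever the CDF or the quantile function is an injective affine function of $\theta$. Examples are histograms and the Gaussian, uniform and (shifted) exponential families of [1].

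**Privacy and distortion metrics.** A mechanism $\mathcal M$ is a randomized map from $\theta$ to $\theta'\in\mathcal P$. As in [1],
$$\Pi_\epsilon(\mathcal M)=\sup_{\hat g}\mathbb P\big(|\hat g(\theta')-g(\theta)|\le\epsilon\big).$$
The mechanism has distortion at most $\Delta$ if $d(\theta,\theta')\le\Delta$ almost surely. Releasing $\theta$ on the exceptional null event turns this into the worst-case bound of [1]. Let $\Pi^*_\epsilon(\Delta)$ be the infimum of $\Pi_\epsilon(\mathcal M)$ over mechanisms with distortion at most $\Delta$.

**Formulation.** Fix a budget $\Delta>0$. A mechanism is *$(C,K,T)$-universal* if its distortion is at most $C\Delta$ and
$$\Pi_\epsilon(\mathcal M)\le K\max\{\Pi^*_\epsilon(\Delta),T\}\qquad\text{for all }\epsilon>0.$$
Let $C^*(q,K,T)$ be the infimum of the $C\ge1$ for which such a mechanism exists for every $q$-parameter normed family, prior, secret and budget.

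## IV. Lower Bounds on Distortion

In our first example, each tolerance can be served cheaply, but different tolerances require hiding different parameters.

**Theorem 1 (Lower bound, independent parameters).** *For every $q$ there are a $q$-parameter normed family of histograms, a prior with independent coordinates, and a budget $\Delta$ with the following property when the secret is the mean. Let $\alpha\in(0,1]$, $K\ge1$ and $T\in[0,1)$. If*
$$\Pi_\epsilon(\mathcal M)\le K\max\{\Pi_\epsilon^*(\Delta),T\}^{\alpha}\qquad\text{for all }\epsilon>0,$$
*then*
$$\mathbb E\,d(\theta,\theta')\ \ge\ \Delta\cdot\frac{\alpha^2}{32}\,\ln\frac{\min\{q,\log(1/T)\}}{2+8\alpha^{-1}\log K}.$$

The bound applies to average distortion, and hence to worst-case distortion.

*Proof.* Let $\mathcal P=[0,1]^q$. Start with mass $1/q$ at each of $1,3,\dots,2q-1$. From the point $2i-1$, move mass $\theta_i(1/i-3^{-i})/(2q)$ one step left and mass $\theta_i(1/i+3^{-i})/(2q)$ one step right. The parameter $\theta_i$ affects the CDF only on $[2i-2,2i)$, so
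$$d(\theta,\theta')=\frac1q\sum_{i=1}^q\frac{|\theta_i-\theta_i'|}{i},\qquad g(\theta)=q+\frac1q\sum_{i=1}^q3^{-i}\theta_i .$$
Let the prior be uniform on $\{0,1\}^q$, and put $\Delta=1/(2q)$ and $\epsilon_t=3^{-t}/(4q)$.

We have $\sum_{i=t+1}^q3^{-i}<3^{-t}/2$. Therefore the secrets with a given prefix $\theta_{\le t}=(\theta_1,\dots,\theta_t)$ fit in an interval of length $2\epsilon_t$, and secrets with different prefixes are more than $2\epsilon_t$ apart. For every mechanism, it follows that
$$\Pi_{\epsilon_t}=V(\theta_{\le t}\mid\theta').$$

Consider the mechanism that replaces $\theta_i$ by $1/2$ for $t/2<i\le t$. Since $\sum_{t/2<i\le t}1/i\le1$, its distortion is at most $\Delta$. Hence $\Pi^*_{\epsilon_t}(\Delta)\le2^{-t/2}$. With $N=\lfloor\min\{q,\log(1/T)\}\rfloor$, the hypothesis on $\mathcal M$ gives
$$V(\theta_{\le t}\mid\theta')\le K2^{-\alpha t/2}\qquad(t\le N).$$

Let $p_i$ be the probability that rounding $\theta_i'$ to $\{0,1\}$ fails to give $\theta_i$, and let $P_t=\sum_{i\le t}p_i$. Min-entropy is at most Shannon entropy, so the inequalities of Jensen and Fano give
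$$V(\theta_{\le t}\mid\theta')\ge2^{-H(\theta_{\le t}\mid\theta')}\ge2^{-\sum_{i\le t}h(p_i)},$$
where $h$ is the binary entropy. Using $h(p)\le2\sqrt p\le\alpha/4+4p/\alpha$, we obtain
$$P_t\ge\frac\alpha4\Big(\frac{\alpha t}4-\log K\Big)\ge\frac{\alpha^2t}{32}\qquad\text{for }t_0\le t\le N,$$
where $t_0=\lfloor8\alpha^{-1}\log K\rfloor+1$.

A rounding failure forces $|\theta_i-\theta'_i|\ge1/2$. Since $1/i=\sum_{t\ge i}\frac1{t(t+1)}$,
$$\frac{\mathbb E\,d(\theta,\theta')}{\Delta}\ge\sum_{i=1}^q\frac{p_i}i\ge\sum_{t=t_0}^N\frac{P_t}{t(t+1)}\ge\frac{\alpha^2}{32}\ln\frac{N+2}{t_0+1}.$$
This implies the claim. ∎

With no floor and a constant factor $K$, the cost can be exponentially larger, in every normed family.

**Theorem 2 (Lower bound, no floor).** *Fix a $q$-parameter normed family and a nonconstant affine secret. If $C\ge1$ and $K<(1+1/C)^q$, then there are a finitely supported prior and a budget for which no mechanism is $(C,K,0)$-universal.*

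The proof is in Appendix A.

## V. Data Release Mechanisms

We begin with a noise mechanism that matches Theorem 2 up to a factor 2 in distortion. It also serves as an ingredient of the splicing mechanism, which we describe in §V-B and analyze in §V-C.

### A. Uniform Noise

**Proposition 1.** *For every $q$-parameter normed family, prior, secret, budget and $c>0$, some mechanism is $(2c,(1+1/c)^q,0)$-universal.*

*Proof.* Draw $Y$ uniformly from the open ball of radius $c\Delta$ around $\theta$. Release the first point of a fixed dense sequence in $\mathcal P$ that is within $c\Delta$ of $Y$. The distortion is at most $2c\Delta$, and the release is a function of $Y$.

Let $Y'$ be the output of any mechanism $\mathcal M'$ with distortion at most $\Delta$, drawn independently of $Y$ given $\theta$. Given $(\theta,Y')$, the density of $Y$ is at most $(1+1/c)^q$ times the uniform density on the ball of radius $(1+c)\Delta$ around $Y'$. An attacker who sees $Y'$ can sample from the latter density. So any attack on $Y$ succeeds with probability at most $(1+1/c)^q\,\Pi_\epsilon(\mathcal M')$. ∎

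### B. The Splicing Mechanism

**Theorem 3 (General upper bound).** *Fix any family, prior, real secret and budget, and integers $L,k\ge1$. Suppose that some mechanism is $(1,\Lambda,2^{-L})$-universal, with $\Lambda\ge1$. Then some mechanism is $(4k+2,K,2^{-L})$-universal, with*
$$K=24\,(2k+1)^3(L+1)^8\,\Lambda^{2^{-k}}.$$

The hypothesis always holds with $\Lambda=2^L$, by releasing $\theta$. In a normed family it also holds with $\Lambda=3^q$, by Proposition 1 with $c=1/2$.

Rounding the secret to dyadic grids reduces Theorem 3 to the following statement about nested secrets. The reduction is in Appendix B.

**Proposition 2.** *Let $S_1,\dots,S_L$ be countable-valued functions of $\theta$, with $S_t$ a function of $S_{t+1}$. Let $\Lambda\ge1$, and let $Y_0,\dots,Y_L$ be outputs of mechanisms with distortion at most $\Delta$ such that*
$$V(S_t\mid Y_t)\le2^{-t}\quad\text{and}\quad V(S_t\mid Y_0)\le\Lambda2^{-t}\qquad(t\in[L]).$$
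*Then for every integer $k\ge1$ some mechanism with distortion at most $(4k+2)\Delta$ satisfies*
$$V(S_t\mid\theta')\le4(2k+1)^3(L+1)^8\Lambda^{2^{-k}}\,2^{-t}\qquad(t\in[L]).$$

The basic operation resamples the input while holding $Y_j$ and $S_\tau$ fixed. This adds the uncertainty that mechanism $j$ creates beyond level $\tau$, and it leaves coarser levels unchanged. Each operation costs distortion $2\Delta$, so we cannot afford one per level.

The saving comes from a dichotomy. If a mechanism that is best at a fine level is also adequate at the coarser levels, it serves all of them. If it lags at some coarser level, it must catch up later, and switching to it at that level produces a surplus of uncertainty. The surplus allows us to tolerate a larger lag in the next phase. The following lemma selects the switches.

**Lemma 1 (Switching).** *Let $w_0,\dots,w_L$ be positive functions on $[L]$, let $W=\max_jw_j$, and let $\rho_1,\dots,\rho_k\ge1$. Put $\beta_{2p}=\rho_p$ and $\beta_{2p+1}=1$. There are $r\le2k+1$, levels $0=\tau_0<\dots<\tau_r=L$, and indices $j_1,\dots,j_r$ such that:*

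*(a) $w_{j_{i-1}}(\tau_{i-1})\ge\beta_i\,w_{j_i}(\tau_{i-1})$ for $2\le i\le r$;*

*(b) $w_{j_i}(t)\ge W(t)/\rho_{\lceil i/2\rceil}$ for $i\le\min\{r,2k\}$ and $\tau_{i-1}<t\le\tau_i$;*

*(c) if $r=2k+1$, then $j_r=0$.*

*Proof.* For each level $u$, choose $\ell(u)$ with $w_{\ell(u)}(u)=W(u)$. We run phases $p=1,\dots,k$ and stop as soon as level $L$ is reached.

Phase $p$ starts at $b=\tau_{2p-2}$. Call $u\in(b,L]$ *late* if $w_{\ell(u)}(t)<W(t)/\rho_p$ for some $t\in(b,u]$. If no level is late, set $(j_{2p-1},\tau_{2p-1})=(\ell(L),L)$. This satisfies (b).

Otherwise let $u$ be the least late level, and let $s$ be the largest $t$ witnessing this. Then $b<s<u$. Set
$$(j_{2p-1},\tau_{2p-1})=(\ell(s),s),\qquad(j_{2p},\tau_{2p})=(\ell(u),u).$$
Property (b) holds for $i=2p-1$ because $s$ is not late, and for $i=2p$ because $s$ is the largest witness. Property (a) holds for $i=2p$ because $w_{\ell(s)}(s)=W(s)>\rho_pw_{\ell(u)}(s)$.

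If $\tau_{2k}<L$, finish with $(j_{2k+1},\tau_{2k+1})=(0,L)$. For odd $i\ge3$, property (a) holds because $j_{i-1}=\ell(\tau_{i-1})$. ∎

We now construct the mechanism of Proposition 2. Set
$$n=2k+1,\qquad m=L+1,\qquad\eta=\frac1{2nm^2},\qquad Q=\frac m\eta,\qquad\sigma=\Lambda^{2^{-k}},\qquad\rho_p=Q^2\sigma^{2^{p-1}}.$$

Draw $Y_0,\dots,Y_L$ independently given $\theta$. Round them to a countable dense subset of $\mathcal P$, finely enough that
$$d(\theta,Y_j)\le D:=\tfrac{4k+2}{4k+1}\Delta.$$
Rounding is post-processing, so the guessing bounds still hold. The *state* is $\xi=(Y_0,\dots,Y_L,S_L)$. Let $\Omega$ be the countable set of states of positive probability, and let $\mu$ be the law of $\xi$. In every state, $d(Y_i,Y_j)\le2D$ for all $i,j$.

The mechanism runs in rounds, each of which may fail. A round is built for a nonzero measure $\nu\le\mu$, which we do not normalize. It involves only states in the support of $\nu$.

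**Offline phase of a round.** Define
$$\pi_j(y)=2^j\max_v\nu(Y_j=y,S_j=v)\quad(j\in[L]),\qquad\pi_0(y)=\frac1{L\Lambda}\max_{t,v}2^t\nu(Y_0=y,S_t=v).$$
The hypotheses give $\sum_y\pi_j(y)\le1$ for every $j$. Define the weights
$$w_j(\xi,t)=\frac{\pi_j(Y_j(\xi))}{\nu\big(Y_j=Y_j(\xi),\,S_t=S_t(\xi)\big)}.$$
Directly from these definitions,
$$w_t(\xi,t)\ge2^t,\qquad w_0(\xi,t)\ge\frac{2^t}{L\Lambda},\tag{1}$$
$$\sum_{\xi:\,Y_j(\xi)=y,\ S_t(\xi)=v}\nu(\xi)\,w_j(\xi,t)\le\pi_j(y).\tag{2}$$

Apply Lemma 1 to each state separately, obtaining $r(\xi)$, $\tau_i(\xi)$ and $j_i(\xi)$. Call $\xi$ *active at $i$* if $r(\xi)\ge i$.

For $2\le i\le n$, partition the states active at $i$ into *$i$-cells*. The $i$-cell with data $(j,\tau,y,v)$ consists of those with
$$j_i=j,\qquad\tau_{i-1}=\tau,\qquad Y_j=y,\qquad S_\tau=v.$$
It is *thin* if its $\nu$-mass is less than $\eta\,\nu(Y_j=y,S_\tau=v)$.

**Online phase of a round.** Put $\xi_n=\xi$, and perform steps $i=n,\dots,2$:

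- If $\xi_i$ is not active at $i$, put $\xi_{i-1}=\xi_i$.
- Otherwise, draw $\xi_{i-1}$ from $\nu$ conditioned on the $i$-cell of $\xi_i$.

The round fails if any cell used was thin. If not, it releases $Y=Y_{j_1(\xi_1)}(\xi_1)$.

**The full mechanism.** Run up to $L$ rounds on the original state $\xi$, stopping at the first success. Round $s$ is built for the measure
$$\nu_s(\xi)=\mathbb P(\text{the state is }\xi\text{ and the first }s-1\text{ rounds fail}).$$
If all rounds fail, release $Y_0$.

### C. Analysis of the Splicing Mechanism

This subsection proves Proposition 2.

**(1) Privacy analysis.** Fix a round. Let $\mathbb P_\nu$ and $\mathbb E_\nu$ refer to its online phase started from the measure $\nu$.

Every step is reversible with respect to $\nu$. Hence each $\xi_i$ has law $\nu$, and the sequence can be read in the opposite order. Given $\xi_1,\dots,\xi_{i-1}$, the state $\xi_i$ is drawn from $\nu$ conditioned on the $i$-cell of $\xi_{i-1}$, or equals $\xi_{i-1}$ if that state is not active at $i$.

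*Failures.* For fixed $i,j,\tau$, the thin cells have total mass at most $\eta\nu(\Omega)$. So failure has mass at most $nm^2\eta\,\nu(\Omega)=\nu(\Omega)/2$.

*A weighted guessing probability.* Let $E_{i,t}$ be the event that $\xi_i$ is active at $i$, that $\tau_{i-1}(\xi_i)<t$, and that steps $2,\dots,i$ use no thin cell. We regard $Y$ as defined even when the round fails. Put
$$F_i(t)=\sum_y\sup_v\ \mathbb E_\nu\Big[\mathbf 1\{E_{i,t},\ Y=y,\ S_t(\xi_i)=v\}\;w_{j_i(\xi_i)}(\xi_i,t)\Big].$$
We claim that
$$F_i(t)\le\frac{m\,Q^{i-1}}{\beta_2\cdots\beta_i}.\tag{3}$$
For $i=1$, split according to $j_1(\xi_1)$ and apply (2). This gives $F_1(t)\le\sum_{j,y}\pi_j(y)\le m$.

For $i\ge2$, fix $y$ and $v$, and condition on $\xi_1,\dots,\xi_{i-1}$. These states determine $Y$, the cell used in step $i$ if there is one, and the event $E_{i,t}$. On that event, let $\Gamma$ be the cell and let $(j,\tau,y',v')$ be its data, so that $\tau<t$. Let $v_\tau$ be the value of $S_\tau$ determined by $S_t=v$.

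The conditional expectation of $\mathbf 1\{S_t(\xi_i)=v\}\,w_j(\xi_i,t)$ is zero unless $v'=v_\tau$. When $v'=v_\tau$, it is at most
$$\frac{\pi_j(y')}{\nu(\Gamma)}\le\frac{\pi_j(y')}{\eta\,\nu(Y_j=y',S_\tau=v')}=\frac{w_j(\xi_{i-1},\tau)}\eta\le\frac{w_{j_{i-1}(\xi_{i-1})}(\xi_{i-1},\tau)}{\eta\,\beta_i}.$$
Here we used (2), then the fact that $\Gamma$ is not thin, and then Lemma 1(a) for the state $\xi_{i-1}\in\Gamma$.

Moreover, $E_{i,t}\cap\{\tau_{i-1}(\xi_{i-1})=\tau\}\subseteq E_{i-1,\tau}$, and $v'=S_\tau(\xi_{i-1})$. Summing over $\tau$, taking the supremum over $v$, and summing over $y$ gives
$$F_i(t)\le\frac1{\eta\beta_i}\sum_{1\le\tau<t}F_{i-1}(\tau).$$
This proves (3) by induction.

*Removing the weights.* Fix $t\in[L]$. Let $I$ be the largest $i$ such that $\xi_i$ is active at $i$ and $\tau_{i-1}(\xi_i)<t$. The index $i=1$ always qualifies.

Each step $i>I$ either does nothing or preserves some $S_\tau$ with $\tau\ge t$. Therefore $S_t(\xi)=S_t(\xi_I)$.

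We also have $t\le\tau_I(\xi_I)$. This is clear if $r(\xi_I)=I$. Otherwise $\xi_I$ and $\xi_{I+1}$ share an $(I+1)$-cell, and maximality of $I$ gives $\tau_I(\xi_I)=\tau_I(\xi_{I+1})\ge t$.

Now (1) and Lemma 1(b, c) give
$$w_{j_I(\xi_I)}(\xi_I,t)\ge2^t/\lambda_I,\qquad\text{where }\lambda_i=\rho_{\lceil i/2\rceil}\text{ for }i\le2k\text{ and }\lambda_n=L\Lambda.$$
Success together with $I=i$ implies $E_{i,t}$. Hence
$$\sum_y\max_v\mathbb P_\nu(\text{success},\,Y=y,\,S_t(\xi)=v)\le2^{-t}\sum_{i=1}^n\lambda_iF_i(t).\tag{4}$$

Since $\rho_1\cdots\rho_p=Q^{2p}\sigma^{2^p-1}$ and $\Lambda=\sigma^{2^k}$, inequality (3) yields
$$\lambda_{2p-1}F_{2p-1}(t)\le mQ^2\sigma,\qquad\lambda_{2p}F_{2p}(t)\le mQ,\qquad\lambda_nF_n(t)\le mL\sigma.$$
So (4) is at most $nmQ^2\sigma2^{-t}=4n^3m^7\sigma2^{-t}$.

*Summing over rounds.* All $L$ rounds fail with probability at most $2^{-L}\le2^{-t}$. Therefore
$$V(S_t\mid\theta')\le(4Ln^3m^7\sigma+1)\,2^{-t}\le4n^3m^8\sigma\,2^{-t}.$$

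**(2) Distortion analysis.** Consider a successful round, and let $r=r(\xi)$. Then $\xi_r=\xi$, and $\xi_i$ is active at $i$ for all $i\le r$. Put $y_i=Y_{j_i(\xi_i)}(\xi_i)$, so that $d(\theta,y_r)\le D$ and $y_1$ is released.

For $2\le i\le r$, both $y_i$ and $y_{i-1}$ are coordinates of the state $\xi_{i-1}$. Hence $d(y_i,y_{i-1})\le2D$. The total distance is at most $(2r-1)D\le(4k+2)\Delta$. The fallback $Y_0$ satisfies the same bound. ∎

## VI. Optimal Tradeoffs

We now combine the bounds of §IV and §V.

**Theorem 4 (Price of not knowing the tolerance).** *There is an absolute constant $A$ such that the following hold for all $q\ge1$.*

*(a) If $0<T\le1/2$ and $K\ge A\log^9(1/T)$, then, with absolute implied constants,*
$$C^*(q,K,T)=\Theta\Big(1+\log_+\frac{\min\{q,\log(1/T)\}}{\log K}\Big).$$

*(b) If $1<K\le2^q$, then*
$$\frac1{K^{1/q}-1}\le C^*(q,K,0)\le\frac2{K^{1/q}-1},$$
*so that $C^*(q,K,0)=\Theta(q/\log K)$.*

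*Proof.* (a) We take $A\ge2$, so that $K\ge2$. Put $X=\min\{q,\log(1/T)\}/\log K$. Theorem 1 with $\alpha=1$ gives $C^*\ge\max\{1,\frac1{32}\ln(X/10)\}$, which is the lower bound.

For the upper bound, apply Theorem 3 with
$$L=\lceil\log(1/T)\rceil,\qquad\Lambda=\min\{2^L,3^q\},\qquad k=\max\Big\{1,\Big\lceil\log\frac{18\log\Lambda}{\log K}\Big\rceil\Big\}.$$
Then $k=O(1+\log_+X)$ and $\Lambda^{2^{-k}}\le K^{1/18}$. Since $k\le\lceil\log(18L)\rceil$, the remaining factor is $24(2k+1)^3(L+1)^8=O(L^{17/2})$. This is at most $K^{17/18}$ when $A$ is large enough. Finally, $2^{-L}\le T$.

(b) The lower bound is Theorem 2, applied to the family of Theorem 1. The upper bound is Proposition 1 with $c=1/(K^{1/q}-1)$. ∎

A universal mechanism also handles attackers whose reward decreases gradually with their error, in the spirit of gain functions [12]. Let $G:[0,\infty)\to(0,1]$ be a decreasing bijection. Put $\Pi_G(\mathcal M)=\sup_{\hat g}\mathbb E\,G(|\hat g(\theta')-g(\theta)|)$, and let $\Pi_G^*(\Delta)$ be its infimum at distortion $\Delta$.

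**Corollary 1.** *A $(C,K,2^{-L})$-universal mechanism satisfies $\Pi_G(\mathcal M)\le(2LK+1)\max\{\Pi^*_G(\Delta),2^{-L}\}$ for all such $G$ simultaneously.*

*Proof.* Put $\epsilon_i=G^{-1}(2^{-i})$. Then $G(z)\le2^{-L}+\sum_{i=1}^L2^{1-i}\mathbf 1\{z\le\epsilon_i\}$, so
$$\Pi_G(\mathcal M)\le2^{-L}+\sum_{i=1}^L2^{1-i}\,\Pi_{\epsilon_i}(\mathcal M).$$
Apply universality to each term, and use $2^{-i}\Pi^*_{\epsilon_i}(\Delta)\le\Pi_G^*(\Delta)$. ∎

## VII. Discussion and Future Work

The simultaneous constant-factor guarantee of [1] cannot hold for general priors as the number of parameters grows. A logarithmic guarantee does hold for normed families, once a polylogarithmic factor in guessing probability is allowed. Several questions remain.

**The intermediate regime.** We have not determined $C^*$ when $T>0$ and $K<A\log^9(1/T)$. In particular, we do not know whether a constant $K$ and a distortion factor $O(\log\log(1/T))$ can be achieved together in every family.

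**Constants and computation.** The factor $(L+1)^8$ makes Theorem 3 an asymptotic statement. The splicing mechanism also needs the prior and a near-optimal mechanism for each scale. We make no claim about its efficiency.

**Structured priors.** Both lower bounds use discrete priors with structure at many scales. It would be useful to characterize the priors for which a constant factor suffices, as it does in the case studies of [1].

## Appendix A. Proof of Theorem 2

We first build many small sets that no single mechanism can conceal at once. We then assign a tolerance to each set.

The construction uses finitely many points. Since $\mathcal P$ has nonempty interior, a translation and dilation places them all in $\mathcal P$. This only rescales budgets and tolerances, so we carry out the construction in $\mathbb R^q$. We take $g$ linear and choose a basis on which its values are rationally independent. Then $g$ is injective on $\mathbb Z^q$.

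*Step 1: the sets.* Let $B_0$ be the set of lattice points of norm at most $R$, and put
$$B=B_0+\{0,1\}^q,\qquad\Delta=1+\max_{z\in B}\|z\|.$$
Let $N$ be the largest number of lattice points in a ball of radius $C\Delta+1$. As $R\to\infty$ we have $\Delta=R+O(1)$, so comparing volumes gives $|B_0|/N\to C^{-q}$. Fix $R$ large enough that
$$\kappa:=\big(1+(|B_0|/N)^{1/q}\big)^q>K.$$
For $Z\subset\mathbb Z^q$ with $1\le|Z|\le N$, the Brunn–Minkowski inequality gives
$$|Z-B|=\operatorname{vol}\big((Z+[0,1]^q)+(-B_0+[-1,0]^q)\big)\ge\big(|Z|^{1/q}+|B_0|^{1/q}\big)^q\ge\kappa|Z|.$$

Let $X$ be a lattice cube, and list $X-B=\{z_1,\dots,z_L\}$. As the cube grows, $|X|/L\to1$. Fix it so that $K':=\kappa|X|/L>K$, and put $B_t=(z_t+B)\cap X$.

If $f$ is a probability vector on $X$ with at most $N$ nonzero entries, then
$$\sum_{t=1}^L\max_{x\in B_t}f(x)=\int_0^\infty\big|\{f>s\}-B\big|\,ds\ge\kappa.\tag{5}$$

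*Step 2: the prior.* Fix an integer $J\ge2$ with $K'>K(1+|X|/J)$. Choose a vector $e$ with $\|e\|\le1$ such that $\zeta:=g(e)>0$ and the values of $g$ on $X$ are more than $3\zeta$ apart. Draw $x$ uniformly from $X$ and $U_1,\dots,U_L$ uniformly from $\{0,\dots,J-1\}$, all independently. Put
$$\theta=x+e\sum_{i=1}^LU_i\,(4J)^{-2i-\mathbf 1\{x\in B_i\}},\qquad\epsilon_t=\tfrac14\zeta\,(4J)^{-2t}.$$
The sum lies in $[0,1)$, so $\|\theta-x\|\le1$, and $\theta$ determines $x$ and the digits. Define
$$H_t=\begin{cases}(x,U_1,\dots,U_{t-1})&\text{if }x\in B_t,\\(x,U_1,\dots,U_t)&\text{otherwise.}\end{cases}$$

The digits omitted from $H_t$ are those in positions beyond $2t$. Since $(J-1)/(4J-1)\le1/4$, they contribute between $0$ and $\epsilon_t$ to the secret. So secrets with the same $H_t$ differ by at most $\epsilon_t$, and secrets with different $H_t$ differ by at least $3\epsilon_t$. For every mechanism, therefore, $\Pi_{\epsilon_t}=V(H_t\mid\theta')$.

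*Step 3: the comparison.* For tolerance $\epsilon_t$, release $z_t$ when $x\in B_t$ and release $x$ otherwise. This has distortion at most $\Delta$, so
$$\Pi^*_{\epsilon_t}(\Delta)\le\frac{J^{1-t}}{|X|}+J^{-t}=\frac{J^{1-t}}{|X|}\Big(1+\frac{|X|}J\Big).$$

Now let $\mathcal M$ have distortion at most $C\Delta$. The posterior of $x$ given $\theta'$ is almost surely supported in a ball of radius $C\Delta+1$. By (5), some $t$ satisfies
$$\mathbb E\max_{x_0\in B_t}\mathbb P(x=x_0\mid\theta')\ge\kappa/L=K'/|X|.$$
An attacker can guess the most probable point of $B_t$ and then guess $t-1$ digits uniformly at random. Hence
$$\Pi_{\epsilon_t}(\mathcal M)\ge K'J^{1-t}/|X|>K\,\Pi^*_{\epsilon_t}(\Delta).\qquad∎$$

## Appendix B. Proof of Theorem 3

For $a\in\mathbb Z$, put $S^{(a)}=\lfloor g(\theta)/2^a\rfloor$. If $2^{a-1}\le\epsilon<2^a$, then every mechanism satisfies
$$V(S^{(a)}\mid\theta')\le\Pi_\epsilon\le3V(S^{(a)}\mid\theta').\tag{6}$$
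The first inequality follows by guessing the midpoint of a grid interval. The second holds because an interval of length $2\epsilon$ meets at most three grid intervals.

Put $P_a=\Pi^*_{2^{a-1}}(\Delta)$. This is nondecreasing in $a$ and tends to $1$ as $a\to\infty$. The $t\in[L]$ for which some $a$ has $P_a<2^{-t}$ form an initial segment $[L']$. If $L'=0$, then $\Pi^*_\epsilon(\Delta)\ge1/2$ for all $\epsilon$, and releasing $\theta$ suffices.

Otherwise, for $t\in[L']$ let $a_t$ be the largest $a$ with $P_a<2^{-t}$, and put $S_t=S^{(a_t)}$. The $a_t$ are nonincreasing, so these secrets are nested. By (6), some mechanism with distortion at most $\Delta$ has an output $Y_t$ with $V(S_t\mid Y_t)\le2^{-t}$. The output $Y_0$ of the mechanism in the hypothesis satisfies
$$V(S_t\mid Y_0)\le\Lambda\max\{P_{a_t},2^{-L}\}\le\Lambda2^{-t}.$$
Proposition 2, applied with $L'$ levels, gives a mechanism $\mathcal M$ with distortion at most $(4k+2)\Delta$ and $V(S_t\mid\theta')\le(K/6)\,2^{-t}$ for all $t\in[L']$.

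Given $\epsilon>0$, choose $a$ with $2^{a-1}\le\epsilon<2^a$, so that $\Pi_\epsilon^*(\Delta)\ge P_a$. If $P_a\ge1/2$, the required bound holds because $K\ge2$. Otherwise let $t$ be the largest element of $[L]$ with $P_a<2^{-t}$. Then $t\le L'$, $a\le a_t$, and $2^{-t}\le2\max\{P_a,2^{-L}\}$. Since $S_t$ is a function of $S^{(a)}$, (6) gives
$$\Pi_\epsilon(\mathcal M)\le3V(S^{(a)}\mid\theta')\le3V(S_t\mid\theta')\le K\max\{\Pi^*_\epsilon(\Delta),2^{-L}\}.\qquad∎$$
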